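# Learning from a Weak Spike: Sharp Thresholds for Multi-step Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient-based learning of a single-index target that is aligned with a covariance spike:

$$f_*(\mathbf x)=\sigma_*\Big(\tfrac{1}{\sqrt{1+\theta}}\langle \mathbf x,\boldsymbol\mu\rangle\Big),\qquad \mathbf x\sim\mathcal N(0,I_d+\theta\boldsymbol\mu\boldsymbol\mu^\top),\qquad \theta\asymp d^\beta,\quad \beta\in[0,1).$$

For a polynomial link with information exponent $k$, Ba, Erdogdu, Suzuki, Wang and Wu showed that a two-layer ReLU network learns $f_*$ from $n\asymp d$ samples after one gradient step if $\beta>1-\frac1k$. We determine the threshold for every number $T\ge2$ of full-batch steps. It equals $0$ if the polynomial is not even, $\frac1{2T+1}$ if it is even with $k=2$, and $\frac1{2T}$ if it is even with $k\ge4$. Thus every $\beta>0$ suffices, with a number of steps bounded independently of the dimension and the link. Below these thresholds, a network of subpolynomial width does no better than a constant predictor. We also prove a lower bound for all algorithms that use $T$ rounds of matrix products with the data. After a generic constant is added to the labels, gradient descent attains the optimal threshold for every link with a finite fourth moment.

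## 1 Introduction

**Learning under spiked covariance.** Directions of large input variance often carry the information needed for prediction. A basic model of this situation is

$$\mathbf x\sim\mathcal N(0,\Sigma),\quad \Sigma=I_d+\theta\boldsymbol\mu\boldsymbol\mu^\top,\qquad z=\frac{\langle\mathbf x,\boldsymbol\mu\rangle}{\sqrt{1+\theta}},\qquad y=f_*(\mathbf x)=\sigma_*(z),\tag{1.1}$$

where the unit vector $\boldsymbol\mu$ and the link $\sigma_*$ are unknown. Principal component analysis can find $\boldsymbol\mu$. The question is whether a general-purpose learner exploits the spike without such preprocessing.

**Prior results: one gradient step.** Let $\sigma_*$ be a centered polynomial of degree $p$. Its information exponent $k$ is the lowest degree in its Hermite expansion. For $n\asymp d$ and $\theta\asymp d^\beta$, Ba et al. [BES+23] obtained two results.

- **Kernel methods.** Kernel ridge regression (KRR) with an inner-product kernel has threshold $\beta=1-\frac1p$.
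- **Neural networks.** A two-layer neural network (NN), trained by one normalized step of gradient descent (GD) followed by ridge regression, succeeds if $\beta>1-\frac1k$.

For large $k$, both conditions require a spike of order nearly $d$, and they coincide when $k=p$. Training beyond the first step is left open in [BES+23].

> *How weak can the spike be if the network takes $T$ gradient steps, and can another first-order method do better?*

### 1.1 Our Contributions

- **Sharp thresholds.** For each $T\ge2$ we find the threshold $\beta_T\in\{0,\frac1{2T+1},\frac1{2T}\}$ of $T$-step GD (Theorem 4). Two steps learn every polynomial once $\beta>\frac14$, and $O(1/\beta)$ steps learn every polynomial at any $\beta>0$.
- **A lower bound for all first-order methods.** If $\mathbb E[z\mid y]=0$, no $T$-round algorithm of width $d^{o(1)}$ succeeds below $\beta=\frac1{2T+1}$, whatever its depth, activation, loss or optimizer (Theorem 7).
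- **Optimality for every link.** With a generic shift of the labels, GD attains the optimal threshold for every link with a finite fourth moment (Corollary 8).

**Related works.** For anisotropic data, [MHWSE23] showed that normalized gradient flow needs $\tilde O(d^{3+\nu})$ samples, or $\tilde O(d^{1+\nu})$ with preconditioning, when the spike is suitably large. For online SGD and $k\ge3$, [BMI25] proved weak recovery from about $(d/\theta)^{k-1}$ samples. This is linear in $d$ only when $\beta\ge1-\frac1{k-1}$. The learner of [Wan26] uses $O(d)$ samples at a constant spike, but starts from an explicitly computed principal component. The features obtained after one step on spiked inputs are described in [YMS26].

For isotropic data, reusing a batch implicitly transforms the labels and can bypass the information exponent [DTA+24, LOSW24, ADK+24, MH26]. Our threshold $0$ for non-even polynomials uses this mechanism. It produces no first-order signal for even links. For those, the guarantees of [LOSW24, ZWFL25, KJW+26] use a diverging number of steps and require generative exponent at most two; see also [MW26]. The view of early training as a power iteration appears in [ZWFL25, KJW+26]. Our results use the spike, take a bounded number of steps, and place no restriction on the generative exponent.

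## 2 Preliminaries: Problem Setting and Assumptions

**Notations.** Write $\kappa=1+\theta$ and $\|\mathbf w\|_\Sigma=\|\Sigma^{1/2}\mathbf w\|$. On $\mathbb R^n$, let $\langle\mathbf u,\mathbf v\rangle_n=\frac1n\sum_ju_jv_j$, with norm $\|\cdot\|_n$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $x_\pm=\max\{\pm x,0\}$. We write $Y\asymp_{\mathbb P}L$ if both $Y/L$ and $L/Y$ are $O_{\mathbb P}(1)$. The abbreviation w.h.p. means with probability tending to one.

### 2.1 Basic Assumptions

The data follow (1.1), with $\theta\asymp d^\beta$ for a fixed $\beta\in[0,1)$. The link is fixed and non-constant, and $\mathbb Ey^4<\infty$. It need not be centered or polynomial.

**Definition 1** (Type of a link). *The link has*

- *Type I if $\mathbb E[z\mid y]\not\equiv0$;*
- *Type II if $\mathbb E[z\mid y]\equiv0$ and $\mathbb E[z^2y]\ne0$;*
- *Type III if $\mathbb E[z\mid y]\equiv0$ and $\mathbb E[z^2y]=0$.*

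Type I corresponds to generative exponent one in the sense of [DPLB24]. Let $H_\pm(b)=\mathbb E[zy\,\mathbf 1\{\pm z+b>0\}]$.

**Assumption 2** (Non-degeneracy). *(a) $H_+(b)H_-(b)\neq0$ for some $b$. (b) If the link is centered and has Type I, then $\mathbb E\big[zy\,\big|\,|y|\big]\not\equiv0$.*

This assumption excludes none of the links in [BES+23].

**Lemma 3.** *Assumption 2 holds for every polynomial link and every even link. A polynomial has Type I exactly when it is not even. For any link and all but at most four constants $c$, the link $\sigma_*+c$ satisfies Assumption 2 and does not have Type III.*

### 2.2 Learning Objective and Training Procedure

Let $X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$ contain $n$ independent samples, with $n/d\to\psi\in(0,\infty)$. The prediction risk is $\mathcal R(f)=\mathbb E_{\mathbf x}(f(\mathbf x)-f_*(\mathbf x))^2$. The network is

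$$f(\mathbf x)=\frac1{\sqrt N}\sum_{i=1}^Na_i\,\sigma(\langle\mathbf x,\mathbf w_i\rangle+b_i),\qquad\sigma(u)=u_+ .$$

We initialize independently $\mathbf w_i^0\sim\mathcal N(0,I_d/d)$, $b_i\sim\mathcal N(0,1)$ and $a_i=\alpha\bar a_i/\sqrt N$, where $\bar a_i\sim\mathcal N(0,1)$ and $0<\alpha\le d^{-4}$.

1. *Feature learning for the 1st layer.* Take $T$ gradient steps on $\frac12\|f(X)-\mathbf y\|_n^2$ with learning rate $\eta N/\alpha$, normalizing after each step as in [BES+23]. With $f^t$ the current network,

$$\tilde{\mathbf w}_i^{t+1}=\mathbf w_i^t+\frac{\eta\bar a_i}{n}X^\top\Big[(\mathbf y-f^t(X))\odot\mathbf 1\{X\mathbf w_i^t+b_i>0\}\Big],\qquad \mathbf w_i^{t+1}=\frac{\tilde{\mathbf w}_i^{t+1}}{\|X\tilde{\mathbf w}_i^{t+1}\|_n}.\tag{2.1}$$

   The normalization is skipped if the denominator is zero. Let $W_T\in\mathbb R^{d\times N}$ be the final weight matrix.

2. *Ridge regression for the 2nd layer.* Draw new biases $\tilde b_i\sim\mathcal N(0,1)$, as in [DLS22]. On $n$ fresh samples, minimize the mean squared error plus $\lambda\|\mathbf a\|^2$ over $\mathbf a$. Call the resulting network $\hat f_{\rm NN}$.

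Besides the number of steps, this differs from [BES+23] in the small scale $\alpha$ and the redrawn biases. Our limits hold in probability.

## 3 Two-layer Neural Network

### 3.1 Sharp Analysis of the Prediction Risk

**Theorem 4.** *Fix $T\ge2$ and $\psi>1$, and suppose Assumption 2 holds. Define*

$$\beta_T=0\ \ \text{(Type I)},\qquad\beta_T=\frac1{2T+1}\ \ \text{(Type II)},\qquad\beta_T=\frac1{2T}\ \ \text{(Type III)}.$$

*(i) If $\beta>\beta_T$, then $\mathcal R(\hat f_{\rm NN})=o_{\mathbb P}(1)$ whenever*

$$\eta\ge\frac1{\log d},\qquad N\gg\eta\log d,\qquad d^{-1/2}\ll\lambda\ll\frac1{\eta\log d}.\tag{3.1}$$

*(ii) If $\beta<\beta_T$ and $N=d^{o(1)}$, then for every choice of $\eta$,*

$$\inf_g\mathcal R\big(g(W_T^\top\,\cdot)\big)=\operatorname{Var}(y)-o_{\mathbb P}(1),$$

*where the infimum is over all measurable $g:\mathbb R^N\to\mathbb R$.*

**Corollary 5.** *Let $\beta\in(0,1)$ and $\psi>1$, and fix an integer $T\ge2$ with $T>\frac1{2\beta}$. With $\eta=1$, $N\ge\log^2d$ and $\lambda=d^{-1/4}$, we have $\mathcal R(\hat f_{\rm NN})=o_{\mathbb P}(1)$ for every polynomial link and every even link.*

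We make two remarks.

- Part (i) has no upper limit on the width, and the hyperparameters do not depend on the link.
- Part (ii) is a failure of the representation. No choice of biases or later layers can repair it.

### 3.2 Intuition behind the Analysis

This subsection is informal. The proofs are in Appendices A and B.

**The spike amplifies the overlap.** Consider a neuron with step size $\delta=\eta|\bar a_i|\asymp1/\log d$ and signed label $r=\operatorname{sign}(\bar a_i)y$. While its overlap $m_t=\sqrt\kappa\langle\boldsymbol\mu,\mathbf w^t\rangle$ is small,

$$m_{t+1}\approx m_t+\delta\kappa\big(\text{drift}+K_tm_t+O_{\mathbb P}(n^{-1/2})\big),\qquad |m_0|\approx\sqrt{\kappa/d}.$$

Here $K_t$ is the mean of $z^2r$ times the conditional density of the pre-activation at the kink of the ReLU. For Type I, a drift appears by the second step, so any $\beta>0$ suffices. For the other types the drift vanishes, and each step multiplies the overlap by about $\kappa$ provided $K_t\ne0$. Type II reaches $|m_T|\approx\kappa^{T+1/2}/\sqrt d$. For Type III we have $K_0=0$, so the first step amplifies only sampling noise, and $|m_T|\approx\kappa^T/\sqrt d$.

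**The kink keeps the multiplier away from zero.** On a fresh batch, $K_t$ would equal $\phi(b)\mathbb E[z^2r]$, which is zero for Type III. On the reused batch, a sample at distance $\delta U$ from the kink moves according to

$$U\mapsto U+\zeta+\psi^{-1}r\,\mathbf 1\{U>0\},$$

where $\zeta$ is Gaussian. This map is injective for $r>0$ and surjective for $r<0$. Training therefore thins out positive labels near the kink and concentrates negative ones there. It follows that $K_t<\phi(b)\mathbb E[z^2r]$ for every $t\ge1$ and every link. For at least one sign of $\bar a_i$, all these multipliers are strictly negative. Attraction and repulsion between kinks and samples were observed for univariate networks in [WTS+19].

**Accuracy at the scale of the noise.** The overlap is polynomially small, so a limiting state evolution cannot track it. We use the Gaussian conditioning method [Bol14, BM11] to write the dynamics exactly in terms of finitely many random parameters. A bound that is uniform in these parameters then gives errors of order $n^{-1/2}$, despite the discontinuity of $\sigma'$.

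## 4 General First-order Methods

### 4.1 Lower Bound on the Prediction Risk

**Definition 6** ($T$-round algorithm). *A $T$-round algorithm of width $N$ is given $\mathbf y$ and a random seed. In each round it chooses $W\in\mathbb R^{d\times N}$ and receives $XW$, then chooses $V\in\mathbb R^{n\times N}$ and receives $X^\top V$. Finally it outputs $W_T\in\mathbb R^{d\times N}$. Each choice may be any measurable function of what it has seen.*

This covers $T$ gradient steps on any network that accesses its input through a dense first layer with $N$ units. It allows mini-batches, normalization layers, momentum and Adam. The algorithm may also know $\sigma_*$ and $\theta$.

**Theorem 7.** *Suppose $\mathbb E[z\mid y]\equiv0$ and $\boldsymbol\mu$ is uniform on the unit sphere. There is $C=C(\psi)$ such that, for all large $d$, all $\theta\ge0$ and all $T,N\ge1$, every $T$-round algorithm of width $N$ satisfies*

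$$\mathbb E\inf_g\mathcal R\big(g(W_T^\top\,\cdot)\big)\ge\operatorname{Var}(y)\Big(1-\frac{C\kappa N}{d}\big(C\kappa^2\log d\big)^T\Big).$$

For fixed $T$ and width $N=d^\nu$, learning therefore requires $\beta\ge\frac{1-\nu}{2T+1}$. For a bounded spike and $\nu<1$, it requires $T\gtrsim\log d/\log\log d$. In particular, Corollary 5 cannot extend to $\beta=0$ with a bounded number of steps.

**Corollary 8.** *Fix any link, $T\ge2$ and $\psi>1$, and assume (3.1). Train on the labels $y+c$ and subtract $c$ from the prediction. For all but at most four values of $c$, the risk is $o_{\mathbb P}(1)$*

- *for every $\beta>0$, if $\mathbb E[z\mid y]\not\equiv0$;*
- *for every $\beta>\frac1{2T+1}$, if $\mathbb E[z\mid y]\equiv0$.*

*No $T$-round algorithm of width $d^{o(1)}$ has a smaller threshold in $[0,1)$.*

The corollary follows by combining Lemma 3 with Theorems 4 and 7.

### 4.2 Intuition behind the Analysis

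We adapt the information recursion that Simchowitz, El Alaoui and Recht [SER17] developed for eigenvector queries. Related lower bounds appear in [CMW20, KW23]. Our setting has two additional features: the labels are known, and the data contain no independent noise along $\boldsymbol\mu$.

Suppose the directions explored so far have squared overlap $E$ with $\boldsymbol\mu$. Beyond the labels, the answers then carry $O(\kappa dE)$ information about $\mathbf z=(z_1,\dots,z_n)$. Since $\mathbb E[z\mid y]=0$, the next unit query $\mathbf v$ has $\langle\mathbf v,\mathbf z\rangle^2\lesssim\kappa dE$ up to a logarithm. The product $X^\top\mathbf v$ adds about $\kappa\langle\mathbf v,\mathbf z\rangle^2/d$ to the squared overlap. One round can thus multiply $E$ by at most about $\kappa^2$.

## 5 Comparing KRR and NN

For centered polynomial links, the thresholds on $\beta$ are as follows.

| Link | KRR [BES+23] | One step, sufficient [BES+23] | $T\ge2$ steps (Theorem 4) |
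|---|---|---|---|
| not even | $1-1/p$ | $1-1/k$ | $0$ |
| even, $k=2$ | $1-1/p$ | $1/2$ | $1/(2T+1)$ |
| even, $k\ge4$ | $1-1/p$ | $1-1/k$ | $1/(2T)$ |

**The NN outperforms KRR even when $k=p$.** Since $\beta_2\le\frac14<1-\frac1p$ for $p\ge2$, two steps separate the two methods for every nonlinear polynomial. This includes the pure Hermite polynomials, for which the earlier thresholds coincide.

**Links that are hard without a spike are covered.** The even link $z^2e^{-z^2}$ has generative exponent four. On isotropic data it is subject to a statistical-query lower bound of order $d^2$ samples [DPLB24]. By Corollary 5, it is learned from $O(d)$ samples at every $\beta>0$.

## 6 Conclusion and Future Directions

Repeating the gradient step replaces the condition $\beta>1-\frac1k$ by a threshold of at most $\frac1{2T}$. With a shift of the labels, the threshold is optimal among $T$-round algorithms of subpolynomial width. We have not determined the behavior at $\beta=\beta_T$ or the exact threshold of GD at polynomial width. Extensions to the second-layer scale $\alpha\asymp1$ and to misaligned spikes also remain open.

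# A Analysis of Neural Network

The matrix $X\Sigma^{-1/2}$ is standard Gaussian. With probability at least $1-2e^{-u^2/2}$, its norm is at most $\sqrt n+\sqrt d+u$ and its least singular value is at least $\sqrt n-\sqrt d-u$ [Ver10, Corollary 5.35]. Hence for $\psi>1$, w.h.p. and for all $\mathbf w,\mathbf v$,

$$C^{-1}\|\mathbf w\|_\Sigma\le\|X\mathbf w\|_n\le C\|\mathbf w\|_\Sigma,\qquad\|X^\top\mathbf v/n\|_\Sigma\le C\kappa\|\mathbf v\|_n.\tag{A.1}$$

## A.1 Non-degeneracy of the Link

**Proof of Lemma 3.** The functions $H_\pm$ are continuous and non-constant. For a polynomial link they are analytic, so (a) holds. For an even link, $H_-=-H_+$ and $\mathbb E[z\mid y]=0$, so (a) holds and (b) is vacuous.

Let $\sigma_*$ be a polynomial that is not even. As in [LOSW24], we consider high powers of the label. For odd $j$,

$$\mathbb E[zy^j]=\int_0^\infty z\big(\sigma_*(z)^j-\sigma_*(-z)^j\big)\phi(z)\,dz .$$

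The integrand has the sign of the nonzero polynomial $\sigma_*(z)-\sigma_*(-z)$, which has constant sign on some $[K,\infty)$ with $K>0$. The integral over $[0,K]$ is $O(B^j)$, where $B=\max_{|z|\le K}|\sigma_*(z)|$. For odd $j$ we have $|u^j-v^j|\ge\frac12|u-v|\max(|u|,|v|)^{j-1}$. So a unit interval beyond $K$ on which $|\sigma_*|\ge2B$ contributes at least a constant times $(2B)^j$ in absolute value. Thus $\mathbb E[zy\,|y|^{j-1}]\ne0$ for large odd $j$. The link has Type I and (b) holds.

Finally, adding $c$ to the link adds $\pm c\phi(0)$ to $H_\pm(0)$, and adds $c$ to both $\mathbb Ey$ and $\mathbb E[z^2y]$. Each of these four quantities vanishes for exactly one $c$. ∎

For the rest of Appendix A, assume the hypotheses of Theorem 4(i). In particular, $\beta>0$. Choose $\varsigma\in\{\pm1\}$ so that

$$r:=\varsigma y\quad\text{satisfies}\quad\mathbb E[z^2r]\le0 .$$

Let $\xi_0,\dots,\xi_T$ be independent standard normal variables, independent of $z$. Put $\gamma=1/\psi$, and for $b\in\mathbb R$ define

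$$e=\phi(b)\,\mathbb Er,\qquad\tau=\sqrt{\gamma\Phi(b)\,\mathbb Er^2},\qquad\zeta=\gamma eb+\tau\xi_1,\qquad J(b)=-\phi(b)\,\mathbb E[zr(\zeta+\gamma r)_-].$$

**Lemma 9.** *There is a compact interval $\mathcal B$ of positive length on which $H_+H_-\ne0$ and, if the link has Type I, also $J\neq0$.*

**Proof.** By Assumption 2(a), it suffices to show that $J$ is analytic and not identically zero for Type I. Let

$$Q(u,v)=\mathbb E\big[zr\,(\gamma r+u+\sqrt v\,\xi_1)_-\big].$$

This is the heat evolution of the Lipschitz function $Q(\cdot,0)$, so it is analytic on $\mathbb R\times(0,\infty)$. Hence $J(b)=-\phi(b)\,Q\big(\gamma b\phi(b)\mathbb Er,\ \gamma\Phi(b)\mathbb Er^2\big)$ is analytic. Suppose $J\equiv0$.

If $\mathbb Er=0$, then $Q(0,v)=0$ for all $v>0$. Differentiating in $v$ gives $\mathbb E[zr\,e^{-\gamma^2r^2/(2v)}]=0$ for all $v>0$. By uniqueness of the Laplace transform, $\mathbb E\big[zy\,\big|\,|y|\big]=0$. This contradicts Assumption 2(b).

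If $\mathbb Er\ne0$, expand $Q$ at $(0,v_\infty)$, where $v_\infty=\gamma\mathbb Er^2$. Along our curve, as $b\to\infty$, the monomial $u^i(v-v_\infty)^j$ has exact order $\phi(b)^{i+j}b^{i-j}$. If $Q\not\equiv0$, take its nonzero terms of least total degree, and among them the one with largest $i$. This term dominates the rest of the series, which contradicts $J\equiv0$. So $Q\equiv0$. Letting $v\downarrow0$ and differentiating twice in $u$ in the sense of distributions gives $r\,\mathbb E[z\mid r]=0$. Since $\mathbb Ez=0$, this forces $\mathbb E[z\mid r]=0$, which contradicts Type I. ∎

## A.2 Population Dynamics near the Kink

Fix $b\in\mathcal B$ and a sequence $\delta\asymp1/\log d$. Given real parameters $m_s,c_s,\ell_{s,u},\Gamma_{s,u}$, define functions of $\Xi=(z,r,\xi_0,\dots,\xi_T)$ recursively by

$$A_s=\xi_0+b+m_sz+\delta\Big(c_s+\sum_{u\le s}\ell_{s,u}\xi_u+r\sum_{u<s}\Gamma_{s,u}I_u\Big),\qquad I_s=\mathbf 1\{A_s>0\}.\tag{A.2}$$

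Call a sequence of parameters, indexed by $d$, *regular up to time $t$* if $m_s=o(\delta)$ for $s<t$, $m_t=O(\delta)$, and for all $s\le t$,

$$c_s\to s(1+\gamma)eb,\qquad\ell_{s,0}\to se,\qquad\ell_{s,1}\to s\tau,\qquad\ell_{s,u}\to0\ \ (u\ge2),\qquad\Gamma_{s,u}\to\gamma .$$

Let $F_t=\mathbb E[zrI_t]$. Let $F_t^\circ$ be the same quantity with $m_0,\dots,m_t$ set to zero.

**Lemma 10.** *Let the parameters be regular up to time $t$.*

*(a) For $t\ge1$ there is a continuous function $K_t:\mathbb R\to(-\infty,0)$, not depending on the sequence, such that*

$$F_t=F_t^\circ+\delta\int_0^{m_t/\delta}K_t(M)\,dM+o(|m_t|)+O\Big(\sum_{s<t}|m_s|\Big).$$

*(b) If $\mathbb E[z\mid y]=0$, then $F_t^\circ=0$. If $t=1$ and $\mathbb E[zy]=0$, then $F_1^\circ/\delta\to J(b)$.*

*(c) If $m_t=o(\delta)$, then $\mathbb P(I_t\ne\mathbf 1\{\xi_0+b>0\})=O(\delta)$. Moreover, for large $d$ the least eigenvalue of $(\mathbb E[r^2I_sI_u])_{s,u\le t}$ is at least a positive constant times $\delta$.*

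**Proof.** Put $U=(\xi_0+b)/\delta$, which has density $\delta\phi(\delta U-b)$. Let $\Xi'$ be $\Xi$ without $\xi_0$. For a pattern $\iota\in\{0,1\}^t$, let $A_s^\iota$ be (A.2) with each $I_u$ replaced by $\iota_u$. For fixed $\Xi'$,

$$A^\iota_s/\delta=(1+\delta\ell_{s,0})U+\frac{m_s}\delta z+s\zeta+\gamma r\sum_{u<s}\iota_u+o(1),\tag{A.3}$$

where the last term does not depend on $U$. The limiting recursion is iteration of the map

$$\mathcal T(U)=U+\zeta+\gamma r\,\mathbf 1\{U>0\}.$$

(a) Changing $m_s$ by $\Delta$ can change $I_t$ only if $\xi_0$ lies between the old and new roots of some $A_s^\iota$. Each such interval has length at most $2|z\Delta|$. Hence $F_t$ is $O(1)$-Lipschitz in each $m_s$, and we may set $m_s=0$ for $s<t$.

Let $\mathsf p$ be the density of $A_t$ given $\Xi'$ when $m_t$ is also zero. Then

$$F_t-F_t^\circ=\int_0^{m_t}\mathbb E[z^2r\,\mathsf p(-mz)]\,dm,\qquad \mathsf p(x)=\sum_\iota\frac{\phi(\delta U_\iota-b)}{1+\delta\ell_{t,0}}\,\mathbf 1\{U_\iota\text{ generates the pattern }\iota\},$$

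where $U_\iota$ solves $A_t^\iota=x$. In particular, $\mathsf p\le2^{t+1}$.

Take $x=-mz$ with $m/\delta\to M$. By (A.3), $U_\iota$ converges. For $s<t$, the value of $A_s^\iota/\delta$ at $U_\iota$ tends to

$$-Mz-(t-s)\zeta-\gamma r\sum_{s\le u<t}\iota_u .$$

This limit is almost surely nonzero, because $\zeta$ has a density and is independent of $(z,r)$. So the indicators converge, and $\mathsf p(-mz)\to\phi(b)D_t(-Mz)$ almost surely, where $D_t(x)$ is the number of preimages of $x$ under $\mathcal T^t$. By dominated convergence,

$$\mathbb E[z^2r\,\mathsf p(-mz)]\to K_t(M):=\phi(b)\,\mathbb E[z^2r\,D_t(-Mz)].$$

This holds along every sequence with $m/\delta\to M$. Hence the convergence is locally uniform in $m/\delta$ and $K_t$ is continuous, which gives the expansion.

It remains to find the sign of $K_t$. If $r>0$, then $\mathcal T$ is injective and its range omits $(\zeta,\zeta+\gamma r]$. So $D_t\le1$ everywhere, and $D_t=0$ on that interval. If $r<0$, then $\mathcal T$ is surjective and covers $(\zeta+\gamma r,\zeta]$ twice. So $D_t\ge1$ everywhere, and $D_t\ge2$ on that interval. Thus $rD_t(-Mz)\le r$. The inequality is strict with positive probability, since $\zeta$ has full support. Therefore $K_t(M)<\phi(b)\mathbb E[z^2r]\le0$.

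(b) When all $m_s$ vanish, $I_t$ depends on $z$ only through $r$. This gives the first claim. For the second, (A.2) shows that $I_t\neq\mathbf 1\{U>0\}$ implies

$$|U|\le C\Big(1+|z|+|r|+\sum_{u\ge1}|\xi_u|\Big).\tag{A.4}$$

If $\mathbb E[zr]=0$, we may subtract $\mathbf 1\{U>0\}$ from $I_1$ in $F_1^\circ$. Dominated convergence gives

$$\frac{F_1^\circ}\delta\to\phi(b)\,\mathbb E\Big[zr\int\big(\mathbf 1\{\mathcal T(U)>0\}-\mathbf 1\{U>0\}\big)dU\Big]=\phi(b)\,\mathbb E\big[zr\big(\zeta_+-(\zeta+\gamma r)_-\big)\big]=J(b).$$

(c) The first claim follows from (A.4). For the second, fix $0\le j\le t$. Suppose $\zeta>\gamma|r|$ and $-j\zeta<U<-(j-1)\zeta$. By (A.3), for large $d$ the vector $(I_s)_{s\le t}$ equals $\iota^{(j)}:=(\mathbf 1\{s\ge j\})_{s\le t}$. Fatou's lemma gives

$$\liminf_d\ \delta^{-1}\,\mathbb E\big[r^2;\ (I_s)_{s\le t}=\iota^{(j)}\big]\ge\phi(b)\,\mathbb E\big[r^2\zeta;\ \zeta>\gamma|r|\big]>0 .$$

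The vectors $\iota^{(0)},\dots,\iota^{(t)}$ form a basis of $\mathbb R^{t+1}$, so the eigenvalue bound follows. ∎

We will apply Lemma 10 to random parameters that are regular in probability, with expectations taken over an independent $\Xi$. Its conclusions then hold in probability. Indeed, with probability arbitrarily close to one, such parameters lie in deterministic sets from which every selection is a regular sequence. Apply the lemma to a worst-case selection.

## A.3 Finite-sample Dynamics of One Neuron

Consider one neuron with bias $b$ and $\eta\bar a_i=\varsigma\delta$, and for now omit $f^t$ from (2.1). Its weights are $\boldsymbol\omega^t/\nu_t$, where $\boldsymbol\omega^0=\mathbf w^0$, $\nu_0=1$, and

$$\mathbf A^t=X\boldsymbol\omega^t+b\nu_t\mathbf 1,\quad\mathbf v^t=\mathbf r\odot\mathbf 1\{\mathbf A^t>0\},\quad\boldsymbol\omega^{t+1}=\boldsymbol\omega^t+\frac{\delta\nu_t}nX^\top\mathbf v^t,\quad\nu_{t+1}=\|X\boldsymbol\omega^{t+1}\|_n.\tag{A.5}$$

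Write $X=\sqrt\kappa\,\mathbf z\boldsymbol\mu^\top+G$. Here $G\boldsymbol\mu=0$, and $G$ is standard Gaussian on $\boldsymbol\mu^\perp$ and independent of $\mathbf z$. Let $\boldsymbol\omega_\perp^t$ be the projection of $\boldsymbol\omega^t$ on $\boldsymbol\mu^\perp$. Put $m_t=\sqrt\kappa\langle\boldsymbol\mu,\boldsymbol\omega^t\rangle$ and $S_t=\langle\mathbf z,\mathbf v^t\rangle_n$. Then

$$m_{t+1}=m_t+\delta\nu_t\kappa S_t,\qquad\|\boldsymbol\omega_\perp^{t+1}-\boldsymbol\omega_\perp^t\|=O_{\mathbb P}(\delta\nu_t).\tag{A.6}$$

**Gaussian conditioning.** Reveal $\mathbf z$ and $\mathbf w^0$. Set $\mathbf q_0=\boldsymbol\omega^0_\perp/\|\boldsymbol\omega^0_\perp\|$ and reveal $\boldsymbol\xi^0=G\mathbf q_0$. At stage $t$, the vector $\mathbf v^t$ is determined by what has been revealed. Let $\mathbf p_0,\dots,\mathbf p_t$ be the Gram–Schmidt orthonormalization of $\mathbf v^0,\dots,\mathbf v^t$, completed measurably in case of linear dependence. Let $P_t$ project onto their span.

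Reveal $G^\top\mathbf p_t$, and write its component orthogonal to $\mathbf q_0,\dots,\mathbf q_t$ as $\chi_t\mathbf q_{t+1}$, with $\chi_t\ge0$ and $\|\mathbf q_{t+1}\|=1$. Then reveal $G\mathbf q_{t+1}$. The unrevealed block of $G$ is conditionally standard Gaussian throughout. Hence

$$\chi_t^2\sim\chi^2_{d-2-t},\qquad G\mathbf q_{t+1}=\chi_t\mathbf p_t+(I-P_t)\boldsymbol\xi^{t+1},\qquad GG^\top\mathbf v^t=\sum_{s\le t+1}\langle G\mathbf q_s,\mathbf v^t\rangle\,G\mathbf q_s .\tag{A.7}$$

Here $\boldsymbol\xi^{t+1}$ is standard Gaussian and independent of the past; its component in the range of $P_t$ is supplied by auxiliary randomness. The rows $\Xi_j=(z_j,r_j,\xi_j^0,\dots,\xi_j^T)$ are therefore independent copies of $\Xi$.

**Uniform concentration.** For any parameters, the set $\{I_s=I_u=1\}$ is a union of at most $2^{T+1}$ intersections of at most $T+1$ half-spaces in $\mathbb R^{T+3}$. Such sets form a class $\mathcal C$ whose VC dimension is bounded in terms of $T$. For each fixed square-integrable $\varphi$, the maximal inequality for VC classes [vdVW96, Theorems 2.6.7 and 2.14.1] gives

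$$\mathbb E\sup_{B\in\mathcal C}\Big|\frac1n\sum_j\varphi(\Xi_j)\mathbf 1_B(\Xi_j)-\mathbb E[\varphi\mathbf 1_B]\Big|\le\frac{C_T\|\varphi\|_{L^2}}{\sqrt n}.\tag{A.8}$$

We use this with $\varphi=zr$, $r^2$ and $r\xi_u$.

**Lemma 11.** *Let $t<T$. Suppose $m_s=o_{\mathbb P}(\delta)$ for $s<t$ and $m_t=O_{\mathbb P}(\delta)$. Then $m_0,\dots,m_t$ extend to random parameters, regular up to time $t$ in probability, such that $A_j^s=A_s(\Xi_j)$ for all $j\le n$ and $s\le t$. Moreover,*

$$S_t=F_t+O_{\mathbb P}(n^{-1/2}),\qquad\nu_t=1+O_{\mathbb P}(\delta),\qquad\min_j|A_j^t|\ge d^{-2}\ \text{ w.h.p.}$$

**Proof.** We show by induction that, with regular parameters,

$$G\boldsymbol\omega^t=\boldsymbol\xi^0+\delta\Big(\sum_{u\le t}\ell_{t,u}\boldsymbol\xi^u+\sum_{u<t}\Gamma_{t,u}\mathbf v^u\Big),\qquad\nu_t=1+\delta t(1+\gamma)e+o_{\mathbb P}(\delta).\tag{A.9}$$

With $c_t=b(\nu_t-1)/\delta$, this gives the representation. The formula for $S_t$ then follows from (A.8).

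For $t=0$, take $\ell_{0,0}=(\|\boldsymbol\omega_\perp^0\|-1)/\delta=o_{\mathbb P}(1)$. The bound on $\min_j|A_j^0|$ follows from the bounded density of $\xi_j^0$ and a union bound.

Now assume the claims up to time $t$ and the hypotheses at time $t+1$. In particular, $m_t=o_{\mathbb P}(\delta)$. Lemma 10(c), (A.8) and Hölder's inequality give

$$\|\mathbf v^t-\mathbf v^0\|_n\to0,\quad\|\mathbf v^0\|_n^2\to\Phi(b)\mathbb Er^2,\quad\langle\boldsymbol\xi^0,\mathbf v^t\rangle_n\to e,\quad\langle\boldsymbol\xi^u,\mathbf v^t\rangle_n=O_{\mathbb P}(\delta^{3/4})\ \ (u\ge1),$$

with limits in probability. They also show that the Gram matrix $(\langle\mathbf v^s,\mathbf v^u\rangle_n)_{s,u\le t}$ has least eigenvalue $\gtrsim\delta$ w.h.p. So each $\hat{\mathbf p}_s:=\sqrt n\,\mathbf p_s$ with $s\le t$ is a combination of $\mathbf v^0,\dots,\mathbf v^s$ with coefficients $O_{\mathbb P}(\delta^{-1/2})$.

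In (A.7) we have $\chi_s=\sqrt d+O_{\mathbb P}(1)$ and $\|P_s\boldsymbol\xi^{s+1}\|=O_{\mathbb P}(1)$. Since $\sum_{s\le t}\langle\hat{\mathbf p}_s,\mathbf v^t\rangle_n\hat{\mathbf p}_s=\mathbf v^t$, expanding gives

$$\frac1nGG^\top\mathbf v^t=\frac dn\mathbf v^t+\sum_{u\le t+1}\langle\boldsymbol\xi^u,\mathbf v^t\rangle_n\boldsymbol\xi^u+\sqrt{\frac dn}\sum_{s\le t}\Big(\langle\hat{\mathbf p}_s,\mathbf v^t\rangle_n\boldsymbol\xi^{s+1}+\langle\boldsymbol\xi^{s+1},\mathbf v^t\rangle_n\hat{\mathbf p}_s\Big)+\mathrm{rem}.$$

The remainder is a combination of the same $\boldsymbol\xi^u$ and $\hat{\mathbf p}_s$ with coefficients $O_{\mathbb P}(n^{-1/2})$. The terms in the last sum behave as follows:

- $\sqrt{d/n}\,\langle\hat{\mathbf p}_0,\mathbf v^t\rangle_n\to\tau$.
- For $s\ge1$, $\langle\hat{\mathbf p}_s,\mathbf v^t\rangle_n=\langle\hat{\mathbf p}_s,\mathbf v^t-\mathbf v^0\rangle_n\to0$.
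- The terms $\langle\boldsymbol\xi^{s+1},\mathbf v^t\rangle_n\hat{\mathbf p}_s$ contribute $O_{\mathbb P}(\delta^{1/4})$ to the coefficient of each $\mathbf v^u$.

Thus $\frac1nGG^\top\mathbf v^t$ equals $\gamma\mathbf v^t+e\boldsymbol\xi^0+\tau\boldsymbol\xi^1$ plus a combination of $\boldsymbol\xi^0,\dots,\boldsymbol\xi^{t+1},\mathbf v^0,\dots,\mathbf v^t$ with coefficients $o_{\mathbb P}(1)$. This proves the first part of (A.9) at time $t+1$. It also shows that, in $\|\cdot\|_n$,

$$X\boldsymbol\omega^{t+1}=\boldsymbol\xi^0+m_{t+1}\mathbf z+\delta(t+1)(\gamma\mathbf v^0+e\boldsymbol\xi^0+\tau\boldsymbol\xi^1)+o_{\mathbb P}(\delta).$$

Squaring gives $\nu_{t+1}^2=1+2\delta(t+1)(1+\gamma)e+o_{\mathbb P}(\delta)$, which is the second part.

For the last claim, condition on everything revealed before $\boldsymbol\xi^{t+1}$. By (A.7), $X\boldsymbol\omega^{t+1}$ is a fixed vector plus $\vartheta(I-P_t)\boldsymbol\xi^{t+1}$, where $\vartheta=\delta\nu_t\chi_t\langle\mathbf p_t,\mathbf v^t\rangle/n$. The Gram bound gives $|\vartheta|\gtrsim\delta^{3/2}$ w.h.p. For the coordinate vectors $\mathbf e_j$, it also gives

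$$\max_j\|P_t\mathbf e_j\|^2\lesssim\frac{\max_jy_j^2}{n\delta}=o_{\mathbb P}(1).$$

Move $\boldsymbol\xi^{t+1}$ at unit speed in the direction of $(I-P_t)\mathbf e_j$. Then $A_j^{t+1}$ changes monotonically, at rate at least $|\vartheta|\big(\|(I-P_t)\mathbf e_j\|-|b|/\sqrt n\big)\ge|\vartheta|/2$. Hence the conditional probability of $|A_j^{t+1}|<d^{-2}$ is $O(d^{-2}\delta^{-3/2})$. A union bound over $j$ finishes the proof. ∎

## A.4 Growth of the Overlap

**Proposition 12.** *For the recursion (A.5) there is a deterministic $t_*\in\{1,\dots,T\}$ such that the hypotheses of Lemma 11 hold for all $t<t_*$, and $|m_{t_*}|\to\infty$ in probability.*

**Proof.** *First step.* We have $m_0=\sqrt{\kappa/d}\,g_0$ with $g_0$ standard normal, so $m_0=o_{\mathbb P}(\delta)$. Put $\rho=\|\boldsymbol\omega^0_\perp\|=1+o_{\mathbb P}(1)$. Given $\mathbf w^0$, the variable $S_0$ is an average of i.i.d. terms with mean

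$$\mathbb E\Big[zr\,\Phi\Big(\frac{b+m_0z}\rho\Big)\Big]=\Phi\Big(\frac b\rho\Big)\mathbb E[zr]+\frac{m_0}\rho\,\phi\Big(\frac b\rho\Big)\mathbb E[z^2r]+O\Big(\frac{m_0^2}{\rho^2}\Big).\tag{A.10}$$

If $\mathbb E[zy]\ne0$, then $|m_1|\asymp_{\mathbb P}\delta\kappa\to\infty$, and we take $t_*=1$. So assume $\mathbb E[zy]=0$, and define

$$L_1=\delta\kappa^{3/2}d^{-1/2}\ \text{ if }\mathbb E[z^2y]\ne0,\qquad L_1=\delta\kappa d^{-1/2}\ \text{ if }\mathbb E[z^2y]=0 .$$

In both cases,

$$\lim_{\varepsilon\to0}\limsup_{d}\sup_x\mathbb P\big(|m_1/L_1-x|\le\varepsilon\big)=0 .\tag{A.11}$$

In the first case this holds because $m_1/L_1=\phi(b)\mathbb E[z^2r]g_0+o_{\mathbb P}(1)$. In the second it follows from the Berry–Esseen theorem given $\mathbf w^0$. Indeed, the summands have bounded third moments, and their variance tends to $\Phi(b)\mathbb E[z^2r^2]>0$.

The ratio $L_1/\delta$ has the order of a fixed power of $d$. So either $L_1\to\infty$ or $L_1=O(\delta)$. If $L_1\to\infty$, then (A.11) allows $t_*=1$. If $L_1=O(\delta)$, then $\beta\le\frac12$, so $m_0^2=O_{\mathbb P}(n^{-1/2})$. Now (A.10) and (A.11) give $|m_1|\asymp_{\mathbb P}L_1$. We continue in this case.

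*Type I.* Lemmas 10 and 11 give

$$S_1/\delta=J(b)+\int_0^{m_1/\delta}K_1(M)\,dM+o_{\mathbb P}(1).$$

If $L_1=o(\delta)$, this tends to $J(b)\ne0$. If $L_1\asymp\delta$, the main term is a continuous, strictly decreasing function of $m_1/\delta$. It is then bounded away from zero in probability by (A.11). In either case (A.6) gives $|m_2|\asymp_{\mathbb P}\delta^2\kappa\to\infty$, and we take $t_*=2$.

*Types II and III.* Put $L_t=(\delta\kappa)^{t-1}L_1$. Then $L_t\asymp\delta^td^{\varrho_t}$, where $2\varrho_t=(2t+1)\beta-1$ for Type II and $2\varrho_t=2t\beta-1$ for Type III. Let $t_*$ be the first $t$ with $\varrho_t>0$. Since $\beta>\beta_T$, we have $t_*\le T$.

Suppose $1\le t<t_*$ and $|m_s|\asymp_{\mathbb P}L_s$ for $1\le s\le t$. Then $L_t=O(\delta)$, while $m_0,\dots,m_{t-1}$ and $n^{-1/2}$ are all $o_{\mathbb P}(L_t)$. Lemmas 10 and 11, with $F_t^\circ=0$, give

$$S_t=\delta\int_0^{m_t/\delta}K_t(M)\,dM+o_{\mathbb P}(L_t).$$

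Since $K_t$ is continuous and strictly negative, $|S_t|\asymp_{\mathbb P}L_t$. By (A.6), $|m_{t+1}|\asymp_{\mathbb P}L_{t+1}$. Induction yields $|m_{t_*}|\asymp_{\mathbb P}L_{t_*}\to\infty$. ∎

We now restore the network output. Call a weight vector $\mathbf w$ *aligned* if $\min_\pm\|\mathbf w\mp\boldsymbol\mu/\sqrt\kappa\|_\Sigma=o_{\mathbb P}(1)$.

**Proposition 13.** *In the dynamics (2.1), condition on $b_i=b$ and $\eta\bar a_i=\varsigma\delta$. Then $\mathbf w_i^T$ is aligned.*

**Proof.** For every $t\le T$,

$$\|f^t(X)\|_n\le\frac\alpha N\sum_l|\bar a_l|\big(\|X\mathbf w_l^t\|_n+|b_l|\big)=O_{\mathbb P}(\alpha).$$

The actual neuron follows (A.5) with $\mathbf r$ replaced by $\mathbf r-\varsigma f^t(X)$. Let $\Delta_t$ be the $\Sigma$-distance between its unnormalized weight and $\boldsymbol\omega^t$. If the two activation patterns agree at time $t$, then (A.1) gives

$$\Delta_{t+1}\le\Delta_t\Big(1+\frac C{\nu_t}\|\boldsymbol\omega^{t+1}-\boldsymbol\omega^t\|_\Sigma\Big)+(\nu_t+\Delta_t)\,O_{\mathbb P}(\kappa\alpha).$$

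The first bracket is $O_{\mathbb P}(1)$ for $t+1<t_*$ and $O_{\mathbb P}(\kappa)$ for $t+1=t_*$. If $t<t_*$ and $\Delta_t=O_{\mathbb P}(\kappa\alpha)$, the two pre-activation vectors differ in maximum norm by $O_{\mathbb P}(\sqrt n\,\kappa\alpha)=o_{\mathbb P}(d^{-2})$. By Lemma 11, the patterns then agree w.h.p. Induction from $\Delta_0=0$ gives $\Delta_{t_*}=O_{\mathbb P}(\kappa^2\alpha)=o_{\mathbb P}(1)$.

If a vector $\boldsymbol\omega$ has overlap $|m|\to\infty$ and $\|\boldsymbol\omega_\perp\|=O_{\mathbb P}(1)$, then $\|X\boldsymbol\omega\|_n=|m|(1+o_{\mathbb P}(1))$. Its normalization is therefore aligned. By Proposition 12 and (A.6), $\mathbf w_i^{t_*}$ is aligned.

It remains to show that alignment persists. If $\mathbf w_i^t$ is aligned, then $\|X\mathbf w_i^t\mp\mathbf z\|_n=o_{\mathbb P}(1)$. Its activation pattern thus differs from $\mathbf 1\{\pm\mathbf z+b>0\}$ in $o_{\mathbb P}(n)$ coordinates. By Cauchy–Schwarz and the law of large numbers,

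$$\big\langle\mathbf z,\ (\mathbf y-f^t(X))\odot\mathbf 1\{X\mathbf w_i^t+b>0\}\big\rangle_n=H_\pm(b)+o_{\mathbb P}(1).$$

Both limits are nonzero because $b\in\mathcal B$. So $\tilde{\mathbf w}_i^{t+1}$ has overlap of order $\delta\kappa\to\infty$, and its component on $\boldsymbol\mu^\perp$ has norm $o_{\mathbb P}(1)$. Hence $\mathbf w_i^{t+1}$ is aligned. ∎

## A.5 Learning $f_*$ with the Trained Features

**Proof of Theorem 4(i).** *Counting aligned neurons.* Call neuron $i$ eligible if $(\varsigma\eta\bar a_i\log d,\ b_i)\in[1,2]\times\mathcal B$. This has probability $\pi_d\asymp1/(\eta\log d)$, and $N\pi_d\to\infty$ by (3.1). Given eligibility, the pair has a density bounded uniformly in $d$.

Fix $\varepsilon'>0$. By Proposition 13 and dominated convergence, an eligible neuron ends within $\Sigma$-distance $\varepsilon'$ of one of $\pm\boldsymbol\mu/\sqrt\kappa$ with conditional probability $1-o(1)$. By Markov's inequality, w.h.p. at least $N\pi_d/4$ neurons do so with a common sign $\epsilon$.

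*Approximating the link.* Fix $\varepsilon>0$. Continuous, compactly supported, piecewise linear functions are dense in $L^2(\mathcal N(0,1))$. So for either sign $\epsilon$, there is a finite sum $\sum_lc_l\,\sigma(\epsilon z+u_l)$, with distinct $u_l$, within $L^2$-distance $\varepsilon$ of $\sigma_*$.

Let $\mathcal I_l$ consist of those neurons counted above for which $|\tilde b_i-u_l|\le\varepsilon'$. For small $\varepsilon'$ these sets are disjoint, and each has size $\gtrsim N\pi_d$ w.h.p. Put $a_i^*=\sqrt N\,c_l/|\mathcal I_l|$ for $i\in\mathcal I_l$, and $a_i^*=0$ otherwise. Since $\sigma$ is 1-Lipschitz, for small enough $\varepsilon'$ we obtain w.h.p.

$$\mathcal R(\mathbf a^*)\le\Big(\varepsilon+2\varepsilon'\sum_l|c_l|\Big)^2\le4\varepsilon^2,\qquad\lambda\|\mathbf a^*\|^2=O(\lambda/\pi_d)=o(1).$$

*Ridge regression.* Let $\Psi(\mathbf x)=N^{-1/2}\sigma(W_T^\top\mathbf x+\tilde{\mathbf b})$. The normalization and (A.1) give $\max_i\|\mathbf w_i^T\|_\Sigma\le C$. Hence $\mathbb E_{\mathbf x}(y^2+\|\Psi\|^2)^2=O_{\mathbb P}(1)$. The empirical second-moment matrix of $(y,\Psi)$ on the fresh sample is therefore within $O_{\mathbb P}(n^{-1/2})$ of its mean in Frobenius norm. So the empirical risk $\hat{\mathcal R}$ satisfies, uniformly in $\mathbf a$,

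$$|\hat{\mathcal R}(\mathbf a)-\mathcal R(\mathbf a)|\le O_{\mathbb P}(n^{-1/2})\,(1+\|\mathbf a\|^2).$$

Comparison with $\mathbf a=0$ shows that the ridge solution has $\|\hat{\mathbf a}\|^2=O_{\mathbb P}(1/\lambda)=o_{\mathbb P}(\sqrt n)$. The same bound holds for $\mathbf a^*$. Consequently,

$$\mathcal R(\hat{\mathbf a})\le\hat{\mathcal R}(\mathbf a^*)+\lambda\|\mathbf a^*\|^2+o_{\mathbb P}(1)\le4\varepsilon^2+o_{\mathbb P}(1).$$

Since $\varepsilon$ is arbitrary, the proof is complete. ∎

# B Analysis of General First-order Methods

Auxiliary notation in this appendix is independent of Appendix A. We may assume $(2T+1)N\le d/4$, since otherwise Theorem 7 is trivial for large $C$.

## B.1 Conditional Law of the Unexplored Data

We maintain subspaces $\mathcal Q\subset\mathbb R^d$ and $\mathcal P\subset\mathbb R^n$, both initially zero, such that $X|_{\mathcal Q}$ is known and $X^\top\mathcal P\subset\mathcal Q$. There are two kinds of steps.

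- A *forward step* takes a unit vector $\mathbf q\perp\mathcal Q$, reveals $X\mathbf q$, and adds $\mathbf q$ to $\mathcal Q$.
- A *backward step* takes a unit vector $\mathbf p\perp\mathcal P$. It reveals the component $R\mathbf q$ of $X^\top\mathbf p$ in $\mathcal Q^\perp$, where $R>0$ and $\|\mathbf q\|=1$. It then reveals $X\mathbf q$, adds $\mathbf p$ to $\mathcal P$, and adds $\mathbf q$ to $\mathcal Q$.

By Gram–Schmidt, one round can be simulated by at most $N$ forward steps followed by a batch of at most $N$ backward steps. All the vectors $\mathbf p$ in a batch are determined when the batch starts. At most $N$ final forward steps place the columns of $W_T$ in $\mathcal Q$. At every step, $D:=d-\dim\mathcal Q-1$ satisfies $D-2\ge d/2$.

Let $\mathbf u$ be the normalized projection of $\boldsymbol\mu$ on $\mathcal Q^\perp$, and let $\mathbf h=X\mathbf u\in\mathcal P^\perp$. For a step that adds $\mathbf q$, define

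$$\rho=\langle\mathbf u,\mathbf q\rangle,\qquad\bar\rho=\sqrt{1-\rho^2},\qquad\tau=\rho^2/\bar\rho^2 .$$

We call $\tau$ the cost of the step. Writing $\Pi$ for orthogonal projections, we have at all times

$$\|\Pi_{\mathcal Q}\boldsymbol\mu\|^2=1-\prod\bar\rho^2\le\sum\tau .\tag{B.1}$$

Let $\mathcal G$ be generated by $\mathbf z$, the seed, the transcript so far, and all previous values of $\rho$.

**Lemma 14.** *Before each step, $\mathbf h$ is $\mathcal G$-measurable and, given $\mathcal G$, the vector $\mathbf u$ is uniform on the unit sphere of $\mathcal Q^\perp$. Given $(\mathcal G,\mathbf u)$, the restriction of $X$ to $(\mathcal Q+\mathbb R\mathbf u)^\perp$ is a standard Gaussian map into $\mathcal P^\perp$.*

*Let $\Pi'$ project onto the orthogonal complement of the updated $\mathcal P$, and let $\mathbf h'$ be the updated $\mathbf h$. Then*

$$\Pi'X\mathbf q=\rho\,\Pi'\mathbf h+\bar\rho\,\boldsymbol\xi,\qquad\mathbf h'=\bar\rho\,\Pi'\mathbf h-\rho\,\boldsymbol\xi,\tag{B.2}$$

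*where $\boldsymbol\xi$ is standard Gaussian in the range of $\Pi'$, given $\mathcal G$, $\rho$, $\mathbf q$ and, in a backward step, $R$.*

*In a forward step, $\mathbb E[\tau\mid\mathcal G]=1/(D-2)$. In a backward step, put $\zeta=\langle\mathbf h,\mathbf p\rangle$. Given $\mathcal G$, we have $R^2\sim\zeta^2+\chi_D^2$, the vector $\mathbf q$ is uniform and independent of $R$, and $\mathbb E[\tau\mid\mathcal G]=\zeta^2/(D-2)$.*

**Proof.** Initially $\mathbf u=\boldsymbol\mu$ and $\mathbf h=\sqrt\kappa\,\mathbf z$, and the first paragraph holds. Assume it holds before a step. Write $\mathbf q=\rho\mathbf u+\bar\rho\mathbf s$ with $\mathbf s\perp\mathbf u$ a unit vector, and put $\boldsymbol\xi=\Pi'X\mathbf s$. The updated $\mathbf u$ is $\mathbf u'=\bar\rho\mathbf u-\rho\mathbf s$. This gives (B.2).

In a forward step, $\rho$ is one coordinate of a uniform unit vector in dimension $D+1$. So $\tau$ is distributed as a ratio of independent $\chi^2_1$ and $\chi^2_D$ variables. The vector $\mathbf u'$ is uniform in $(\mathcal Q+\mathbb R\mathbf q)^\perp$, and $\rho$, $\mathbf u'$, $\boldsymbol\xi$ are conditionally independent.

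In a backward step, $R\mathbf q=\zeta\mathbf u+\chi\mathbf s$ with $\chi^2\sim\chi_D^2$. So $\rho=\zeta/R$ and $\tau=\zeta^2/\chi^2$. The pair $(\mathbf u,\mathbf s)$ is a uniform orthonormal pair in $\mathcal Q^\perp$, and this pair, $\chi$ and $\boldsymbol\xi$ are conditionally independent. The pair $(\mathbf q,\mathbf u')$ is its rotation by an angle depending only on $(\zeta,\chi)$. Hence $(\mathbf q,\mathbf u')$ is also uniform and independent of $(\chi,\boldsymbol\xi)$.

In both cases, the restriction of $\Pi'X$ to $(\mathcal Q+\operatorname{span}(\mathbf u,\mathbf s))^\perp$ remains conditionally standard Gaussian. Finally, (B.2) determines $\mathbf h'$ from the updated $\mathcal G$. This closes the induction. ∎

## B.2 Information in the Transcript

**Lemma 15.** *Let $\mathbf p_1,\dots,\mathbf p_L$, with $L\le N$, be the vectors of a backward batch. Let $E$ be the expected total cost before that batch. If $\mathbb E[z\mid y]=0$, then*

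$$\mathbb E\sum_l\langle\mathbf z,\mathbf p_l\rangle^2\le C\kappa\,(dE+N)\log d .$$

**Proof.** Define a reference process with the same $\mathbf z$, seed and algorithm, but with artificial answers. It draws $\Pi'X\mathbf q$ as a standard Gaussian in the range of $\Pi'$. In a backward step it also draws $R^2\sim\chi_D^2$ and an independent uniform $\mathbf q$. Under the reference law, the transcript is independent of $\mathbf z$ given $\mathbf y$.

We bound the Kullback–Leibler divergence $\mathrm{KL}$ of the true law from the reference law, up to the start of the batch. By the chain rule and convexity, we may condition each true step on $\mathcal G$, and each forward step also on its $\rho$.

By (B.2), the Gaussian answer contributes at most $\frac12(\rho^2\|\mathbf h\|^2+n\tau)$. The $\chi_D^2$ density $f_D$ satisfies $f_D(x)/f_D(x+\zeta^2)\le e^{\zeta^2/2}$. So $R$ contributes at most $\zeta^2/2\le d\,\mathbb E[\tau\mid\mathcal G]$. Moreover, $\|\mathbf h\|^2\le\kappa\|X\Sigma^{-1/2}\|^2$, and the Gaussian norm bound gives $\mathbb E[\rho^2\|\mathbf h\|^2]\le C\kappa d\,\mathbb E\tau+\kappa e^{-cd}$. Summing over the steps,

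$$\mathrm{KL}\le C\kappa(dE+1).\tag{B.3}$$

Let $B=2\sqrt{\log n}$ and $\bar z_j=z_j\mathbf 1\{|z_j|\le B\}-\mathbb E[z_j\mathbf 1\{|z_j|\le B\}\mid y_j]$. Since $\mathbb E[z\mid y]=0$,

$$\mathbb E\|\mathbf z-\bar{\mathbf z}\|^2\le n\,\mathbb E[z^2;|z|>B]\le1 .$$

Given $\mathbf y$, Hoeffding's lemma gives $\mathbb E\,e^{\langle\mathbf v,\bar{\mathbf z}\rangle}\le e^{B^2\|\mathbf v\|^2/2}$ for every fixed $\mathbf v$. Under the reference law we may take $\mathbf v=\sum_lg_l\mathbf p_l/(\sqrt2B)$, with independent standard normal $g_l$. Averaging over the $g_l$ yields

$$\mathbb E_{\rm ref}\exp\Big(\frac1{4B^2}\sum_l\langle\bar{\mathbf z},\mathbf p_l\rangle^2\Big)\le2^{N/2}.$$

The entropy inequality $\mathbb EY\le\mathrm{KL}+\log\mathbb E_{\rm ref}e^Y$ now gives $\mathbb E\sum_l\langle\bar{\mathbf z},\mathbf p_l\rangle^2\le4B^2(\mathrm{KL}+N)$. Combining this with (B.3) proves the lemma. ∎

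## B.3 Analysis of Prediction Risk

**Proof of Theorem 7.** Let $E_t$ be the expected total cost after $t$ backward batches and the forward steps that follow them. By Lemma 14, $E_0\le2N/d$.

By (B.2), we can write $\mathbf h=\sqrt\kappa\,\big(\prod\bar\rho\big)\,\Pi_{\mathcal P^\perp}\mathbf z+\mathbf n$. The vector $\mathbf n$ starts at zero and updates as $\mathbf n'=\bar\rho\,\Pi'\mathbf n-\rho\boldsymbol\xi$. Each step increases $\mathbb E\|\mathbf n\|^2$ by at most $n\,\mathbb E\rho^2$. So at the start of batch $t+1$,

$$\mathbb E\sum_l\langle\mathbf h,\mathbf p_l\rangle^2\le2\kappa Z_t+2nE_t,\qquad Z_t:=\mathbb E\sum_l\langle\mathbf z,\mathbf p_l\rangle^2 .$$

Let $\Delta$ be the expected cost of this batch. It is finite because $|\zeta|\le\|X\|$. The $\mathbf p_l$ are fixed when the batch starts. Hence, by (B.2), each step of the batch before the $l$-th increases $\mathbb E\langle\mathbf h,\mathbf p_l\rangle^2$ by at most $\mathbb E\rho^2$. Lemma 14 gives

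$$\Delta\le\frac2d\big(2\kappa Z_t+2nE_t+N\Delta\big).$$

Since $N\le d/4$, the last term can be absorbed on the left. Adding the cost of the next forward steps,

$$E_{t+1}\le CE_t+\frac{8\kappa Z_t+2N}d .\tag{B.4}$$

Together with Lemma 15, this yields

$$E_{t+1}+\frac Nd\le C\kappa^2\log d\,\Big(E_t+\frac Nd\Big),\qquad\text{and so}\qquad E_T\le\frac{3N}d\big(C\kappa^2\log d\big)^T.\tag{B.5}$$

Let $\mathcal Q$ be the final subspace and put $s=\|\Pi_{\mathcal Q}\boldsymbol\mu\|^2$. For a test input, $z$ and $\Pi_{\mathcal Q}\mathbf x$ are jointly Gaussian, with squared multiple correlation $\varrho^2=\kappa s/(1+\theta s)\le\kappa s$. Let $\hat\sigma_j$ be the coefficients of $\sigma_*$ in the normalized Hermite basis. Then

$$\operatorname{Var}\big(\mathbb E[y\mid\Pi_{\mathcal Q}\mathbf x]\big)=\sum_{j\ge1}\hat\sigma_j^2\varrho^{2j}\le\kappa s\operatorname{Var}(y).$$

The columns of $W_T$ lie in $\mathcal Q$, so

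$$(1-\kappa s)\operatorname{Var}(y)\le\inf_g\mathcal R\big(g(W_T^\top\,\cdot)\big)\le\operatorname{Var}(y).\tag{B.6}$$

By (B.1), $\mathbb Es\le E_T$. The theorem follows from (B.5). ∎

## B.4 Sharpness for Gradient Descent

**Proof of Theorem 4(ii).** The dynamics (2.1) are rotation equivariant, so we may take $\boldsymbol\mu$ uniform. They form a $T$-round algorithm of width $N$, apart from the final normalization, which does not change the column span. For Type I there is nothing to prove. For Type II the claim follows from Theorem 7 and the upper bound in (B.6).

For Type III we improve the estimate for the first batch. Here $\beta<\frac1{2T}\le\frac14$ and $\mathbb E[zy]=\mathbb E[z^2y]=0$. The first batch spans the columns of the matrix $V$ whose $i$-th column is $(\mathbf y-f^0(X))\odot\mathbf 1\{X\mathbf w_i^0+b_i>0\}$. Dropping $f^0$ changes $V/\sqrt n$ by $O_{\mathbb P}(\alpha\sqrt N)$ in Frobenius norm, which is negligible in the estimates below.

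W.h.p. over the initialization, the covariance matrix of $(z,\langle\mathbf x,\mathbf w_1^0\rangle,\dots,\langle\mathbf x,\mathbf w_N^0\rangle)$ is entrywise within $d^{-1/3}$ of the identity. Condition on such an initialization. The remainder in (A.10) is uniform in $b$, so each coordinate of $V^\top\mathbf z/n$ has mean $O(d^{-2/3})$ and variance $O(1/n)$. Therefore

$$\|V^\top\mathbf z/n\|^2=O_{\mathbb P}(N/n).$$

The joint law of $z$ and any two pre-activations is within total variation distance $O(d^{-1/3})$ of a standard Gaussian law. Using $\mathbb Ey^4<\infty$, Cauchy–Schwarz and Chebyshev's inequality, we obtain in operator norm

$$\frac{V^\top V}n=\mathbb Ey^2\Big(\Phi(\mathbf b)\Phi(\mathbf b)^\top+\operatorname{diag}\big(\Phi(b_i)\Phi(-b_i)\big)\Big)+O_{\mathbb P}(Nd^{-1/6}).$$

The variables $\Phi(b_i)$ are uniform on $[0,1]$, so $\min_i\Phi(b_i)\Phi(-b_i)\ge1/(N\log d)$ w.h.p. Since $N=d^{o(1)}$, it follows that

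$$\sum_l\langle\mathbf z,\mathbf p_l\rangle^2\le\frac{n\,\|V^\top\mathbf z/n\|^2}{\lambda_{\min}(V^\top V/n)}=O_{\mathbb P}(N^2\log d).$$

Stop the process before the first batch if this sum exceeds $\Lambda=N^2\log^2d$. This happens with probability $o(1)$. The stopping event is $\mathcal G$-measurable, so Lemma 14 is unaffected. Add its indicator to the transcript, and let the reference process draw that indicator by a fair coin. This adds at most $\log2$ to (B.3), so Lemma 15 still holds.

For the stopped process, $Z_0\le\Lambda$. By (B.4), $E_1\le C\kappa\Lambda/d$. Applying the recursion in (B.5) to the remaining $T-1$ rounds gives

$$\kappa E_T\le\frac{C\kappa^2\Lambda}d\big(C\kappa^2\log d\big)^{T-1}=d^{\,2T\beta-1+o(1)}\to0 .$$

The stopped and original processes agree w.h.p. Hence $\kappa\|\Pi_{\mathcal Q}\boldsymbol\mu\|^2=o_{\mathbb P}(1)$, and (B.6) completes the proof. ∎
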